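\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\minimise}{minimise}
\newcommand{\D}{\mathcal{D}_{\textnormal{LD}}}
\newcommand{\Sr}{\widehat{S}_r}
\newcommand{\Hn}{\mathbb{H}^n}

\title{Bregman-Optimal Preconditioners via a Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof of a theorem of Bock and Andersen, which identifies
the best low-rank correction of a positive definite preconditioner in the Bregman
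log determinant divergence. After a fixed price is charged for each nonzero
eigenvalue of the correction, optimality becomes a weighted sum of instances of
$a\geq\min\{a,b\}$. The proof rests on the spectral theorem and needs no trace
inequality, eigenvalue interlacing or matrix derivatives. It also determines all
minimisers, and it applies to indefinite corrections and to either order of the
arguments of the divergence.
\end{abstract}

\section{Introduction}

Consider a linear system with matrix $S=A+B\in\mathbb{C}^{n\times n}$, where
$A=QQ^*$ for an invertible $Q$, and $B$ is Hermitian positive semidefinite.
Put $G=Q^{-1}BQ^{-*}$, so that $S=Q(I+G)Q^*$. For $r<\rank(B)$, Bock and Andersen
\cite{BA} study the preconditioner
\[
\Sr=Q(I+G_r)Q^*,
\]
where $G_r$ is a truncated singular value decomposition (SVD) of $G$ of rank $r$.
Their main result \cite[Theorem 1]{BA} says that $\Sr$ is nearest to $S$ in the
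log determinant divergence among all matrices $Q(I+X)Q^*$ with $X$ positive
semidefinite of rank at most $r$. It also lists the eigenvalues of $\Sr^{-1}S$.

The difficulty is that a competitor $X$ need not commute with $G$. The usual
remedy is to show first that it is best to align their eigenvectors, and then to
solve a diagonal problem. Our contribution is a proof that omits the alignment
step. We use an inequality that holds for \emph{every} pair consisting of an
eigenvalue of $X$ and an eigenvalue of $G$, so the relative position of the
eigenvectors is irrelevant. Section \ref{sec:spectral} computes the spectrum of
$\Sr^{-1}S$. Section \ref{sec:main} proves the theorem, compares the proof with
the alternatives and draws two further conclusions. Section \ref{sec:summary}
closes the paper.

\subsection{Related Work}

The argument in \cite{BA} relies on a trace rearrangement inequality of von
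Neumann type, quoted from \cite{BT}. So does its extension to indefinite $G$ in
\cite{BA2}. More recently, Hu \cite[Appendix A.1]{Hu} solves the same
rank-constrained problem by trace rearrangement, and Wang \cite{Wang} reduces a
large class of nearness problems to diagonal ones by a Lie-theoretic form of that
inequality. For real matrices, the optimality of $\Sr$ is also contained in
earlier work of Spantini et al.\ \cite[Theorem 2.3 and Corollary 3.1]{Spantini},
which Carere and Lie \cite{CL} extend to Hilbert spaces. These two papers treat
a wider class of losses by differentiating spectral functions.

Our ingredients are known. Lemma \ref{lem:expansion} is the expansion of Kulis,
Sustik and Dhillon \cite[Corollary 2]{KSD}, and we include its short proof. It is
used in \cite{BA,BA2} to evaluate the divergence at the truncation, and
\cite{BA2} notes that its weights are doubly stochastic. Summing a scalar
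inequality against these weights is the classical way to prove Klein's inequality
(see, e.g., \cite{Carlen}). Comparison with a cut-off value is familiar from the
proof of Ky Fan's maximum principle \cite{Fan}, and the link between truncation
and a rank penalty is standard in the Frobenius norm \cite[Section 1.1]{SN}.
What we add is the observation that, with a rank penalty, the expansion alone
proves optimality. We are not aware of an earlier proof along these lines.
None of the cited results is assumed in our proofs.

\subsection{Notation \& Preliminaries}

We write $\Hn$, $\Hn_+$ and $\Hn_{++}$ for the Hermitian, positive semidefinite
and positive definite matrices of order $n$.

\begin{definition}
The log determinant divergence of $Y,Z\in\Hn_{++}$ is
\[
\D(Y,Z)=\trace(YZ^{-1})-\log\det(YZ^{-1})-n.
\]
\end{definition}

Its scalar counterpart is $f(t)=t-\log t-1$, $t>0$. Since $f(1)=0$ and
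$f'(t)=1-1/t$, the function $f$ is strictly decreasing on $(0,1]$ and positive
for $t\neq1$.

As $G$ is positive semidefinite, its truncated SVD is a truncated
eigendecomposition:
\[
G=\sum_{j=1}^n\mu_jv_jv_j^*,\qquad G_r=\sum_{j=1}^r\mu_jv_jv_j^*,\qquad
\mu_1\geq\dots\geq\mu_n\geq0,
\]
with $v_1,\dots,v_n$ orthonormal. Ties may be broken in any way. Exactly
$\rank(B)$ of the $\mu_j$ are positive. We set
\[
c_j=f\Big(\frac{1}{1+\mu_j}\Big),\qquad\text{so that}\qquad
c_1\geq\dots\geq c_n\geq0.
\]

\section{Spectral Properties}\label{sec:spectral}

We begin with the direct computation, also found in \cite{BA}, which shows that
$c_j$ is the cost of discarding the $j$th eigenvalue of $G$.

\begin{lemma}\label{lem:spectrum}
The eigenvalues of $\Sr^{-1}S$ are $1+\mu_{r+1},\dots,1+\mu_n$ together with $r$
ones, and $\D(\Sr,S)=\sum_{j>r}c_j$.
\end{lemma}
\begin{proof}
The matrix $\Sr^{-1}S$ is similar to $(I+G_r)^{-1}(I+G)$, which fixes $v_j$ for
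$j\leq r$ and multiplies it by $1+\mu_j$ for $j>r$. The eigenvalues of
$\Sr S^{-1}$ are the reciprocals, and summing $f$ over them gives $\D(\Sr,S)$.
\end{proof}

\section{Optimality via a Scalar Inequality}\label{sec:main}

Next we write out the divergence for an arbitrary competitor.

\begin{lemma}\label{lem:expansion}
Let $P=Q(I+X)Q^*\in\Hn_{++}$, where $X=\sum_{i=1}^nx_iu_iu_i^*$ with
$u_1,\dots,u_n$ orthonormal. The weights $w_{ij}=|u_i^*v_j|^2$ have all row and
column sums equal to $1$, and
\begin{equation}\label{eq:expansion}
\D(P,S)=\sum_{i,j}w_{ij}\,f\Big(\frac{1+x_i}{1+\mu_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The row and column sums are $\|u_i\|_2^2=1$ and $\|v_j\|_2^2=1$. Since $PS^{-1}$
is similar to $(I+X)(I+G)^{-1}$, the three terms of the divergence are
\[
\trace(PS^{-1})=\sum_{i,j}w_{ij}\frac{1+x_i}{1+\mu_j},\qquad
\log\frac{\prod_i(1+x_i)}{\prod_j(1+\mu_j)}
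=\sum_{i,j}w_{ij}\log\frac{1+x_i}{1+\mu_j},\qquad
n=\sum_{i,j}w_{ij}.\qedhere
\]
\end{proof}

The nearness problem of \cite{BA} is
\begin{equation}\label{eq:problem}
\begin{aligned}
\minimise_{X\in\Hn_+}\quad&\D(P,S)\\
\textnormal{s.t.}\quad&P=Q(I+X)Q^*,\quad\rank(X)\leq r.
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{BA}}]\label{thm:main}
The choice $X=G_r$, that is $P=\Sr$, solves \eqref{eq:problem}. The largest
$\rank(B)-r$ eigenvalues of $\Sr^{-1}S$ are $1+\mu_{r+i}$,
$i=1,\dots,\rank(B)-r$, and the other $n+r-\rank(B)$ are equal to $1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:spectrum} gives the eigenvalues. For optimality, let $X$ be
feasible and put $\tau=c_{r+1}$. For all $i$ and $j$,
\begin{equation}\label{eq:scalar}
f\Big(\frac{1+x_i}{1+\mu_j}\Big)+\tau\,\mathbf{1}_{\{x_i\neq0\}}
\;\geq\;\min\{c_j,\tau\},
\end{equation}
because the left side equals $c_j$ if $x_i=0$, and is at least $\tau$ otherwise.
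Multiplying by $w_{ij}$ and summing gives
\begin{equation}\label{eq:summed}
\D(P,S)+\tau\rank(X)\;\geq\;\sum_{j=1}^n\min\{c_j,\tau\}
\;=\;\tau r+\sum_{j>r}c_j\;=\;\tau r+\D(\Sr,S).
\end{equation}
As $\tau\geq0$ and $\rank(X)\leq r$, it follows that $\D(P,S)\geq\D(\Sr,S)$.
\end{proof}

The theorem is now fully proved, and nothing below is needed for it.

\subsection{Comparison with Other Proofs}

The shortest alternatives that we know are brief only because they quote a
theorem about noncommuting matrices.

\emph{Trace rearrangement.} With the $x_i$ in decreasing order, the route of
\cite{BA,BA2,Hu} starts from
\begin{equation}\label{eq:trace}
\trace\big((I+X)(I+G)^{-1}\big)\geq\sum_{i=1}^n\frac{1+x_i}{1+\mu_i}.
\end{equation}
The determinant does not depend on the eigenvectors of $X$, so \eqref{eq:trace}
is precisely the statement that alignment is best. Its usual elementary proofs
begin with the weights and the trace formula of Lemma \ref{lem:expansion}. They
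continue with Birkhoff's theorem and the rearrangement inequality, or with
summation by parts and bounds on the partial sums of the weights. The diagonal
problem is solved afterwards. In our proof, \eqref{eq:scalar} replaces both this
continuation and the diagonal problem, and the $x_i$ are never sorted.

\emph{Interlacing.} One can instead derive
$\lambda_i(P^{-1}S)\geq1+\mu_{r+i}$ for the $n-r$ largest eigenvalues, and then use
the monotonicity and nonnegativity of $f$. This calls for the Courant--Fischer
principle for a definite pencil, or Weyl's inequalities, and hence for a
subspace intersection argument at each index. It yields an
eigenvalue-by-eigenvalue comparison, which our argument does not, but Theorem
\ref{thm:main} does not require one.

\begin{remark}
The proof in \cite{BA}, in the version we consulted, bounds
$-\log\det(PS^{-1})$ below by a constant, separately from the trace. For $r\geq1$
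there is no such bound, as $X=tv_1v_1^*$ with $t\to\infty$ shows. That proof is
repaired by keeping the two terms together after applying \eqref{eq:trace}, and
the comparison above refers to the repaired version.
\end{remark}

\subsection{The Set of Minimisers}

The equality case can be read from \eqref{eq:scalar}.

\begin{corollary}
Every minimiser $X$ of \eqref{eq:problem} is a truncated SVD of $G$ of rank $r$.
In particular, for $r\geq1$ the minimiser is unique if and only if
$\mu_r>\mu_{r+1}$.
\end{corollary}
\begin{proof}
Since $r<\rank(B)$, we have $\tau>0$. By \eqref{eq:summed}, a minimiser has rank
$r$ and gives equality in \eqref{eq:scalar} whenever $u_i^*v_j\neq0$.

If $x_i\neq0$, equality means $x_i=\mu_j\geq\mu_{r+1}$. Expanding $u_i$ in the
$v_j$ then gives $Gu_i=x_iu_i$. So $G$ agrees with $X$ on $\range X$, where its
eigenvalues are at least $\mu_{r+1}$, and it leaves the orthogonal complement
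$\ker X$ invariant. If $x_i=0$, equality means $\mu_j\leq\mu_{r+1}$, so the
eigenvalues of $G$ on $\ker X$ are at most $\mu_{r+1}$. Hence $X$ retains $r$
largest eigenvalues of $G$ with corresponding eigenvectors. Every such truncation
is optimal by Theorem \ref{thm:main}, and there is only one exactly when
$\mu_r>\mu_{r+1}$.
\end{proof}

\subsection{Indefinite Splittings}

The semidefiniteness of $G$ served only to put the $c_j$ in order, and that of
$X$ only to make $P$ positive definite. We therefore recover the truncations of
\cite[Theorem 1 and Section 2.1]{BA2} as well.

\begin{corollary}
Let $S=Q(I+G)Q^*\in\Hn_{++}$, where $G$ may be indefinite, and let $r<n$. Number
the orthonormal eigenpairs $(\mu_j,v_j)$ of $G$ so that $c_j=f(1/(1+\mu_j))$ is
nonincreasing. Then $X=\sum_{j\leq r}\mu_jv_jv_j^*$ minimises $\D(P,S)$ over all
$P=Q(I+X)Q^*\in\Hn_{++}$ with $X\in\Hn$ and $\rank(X)\leq r$. The same holds for
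$\D(S,P)$ with $c_j=f(1+\mu_j)$.
\end{corollary}
\begin{proof}
All $1+\mu_j$ are positive, so the stated $X$ is feasible and the proof of Lemma
\ref{lem:expansion} is unchanged. Taking $u_j=v_j$ in \eqref{eq:expansion} shows
that this $X$ has value $\sum_{j>r}c_j$. Summing \eqref{eq:scalar} as before
shows that no feasible $X$ has a smaller value. For $\D(S,P)$, exchange the roles
of $X$ and $G$ in Lemma \ref{lem:expansion}. This inverts the argument of $f$ in
\eqref{eq:expansion}, and \eqref{eq:scalar} holds for the same reason with the
inverted argument and the new $c_j$.
\end{proof}

\section{Summary \& Outlook}\label{sec:summary}

The optimality of $\Sr$ follows by expanding the divergence in two eigenbases
and summing one scalar inequality. The lower bound uses only that the loss has
the form $\sum_{i,j}w_{ij}\,d(x_i,\mu_j)$ with $d\geq0$, so the method is
available for any matrix loss of that form. We make no claim about losses
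without such an expansion, such as the condition number, which is the subject of
the separate result \cite[Theorem 2]{BA}.

\end{document}
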